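# Fully Adaptive Regret Minimization in Heavy-Tailed Bandits: Tight Finite-Time Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heavy-tailed bandit, the rewards have a moment of order $1+\epsilon$ bounded by $u$. Genalti et al. (2023) showed that, if the optimal arm is truncated non-positive, regret of order $\sum_i (u/\Delta_i)^{1/\epsilon}\log T$ is attainable without knowing $\epsilon$ or $u$. This order is right when $T$ grows and the gaps $\Delta_i$ stay fixed, but it can be loose at a given horizon. We determine the finite-time rate. Let $h_i$ be the number of samples that resolves the gap of arm $i$, and let $n_i$ be the number of arms with about the same gap and the same $h_i$. Our algorithm, `Ranked Robust UCB`, replaces $\log T$ by $\log(e+T/(n_ih_i))$ for every arm and pays a full $\log T$ only once. It also replaces the common raw moment by each arm's own central moment, at an additive cost. We prove lower bounds that match, up to a factor depending only on $\epsilon$, for every profile of small gaps and raw moment bounds. As a consequence, the worst-case regret depends on the Shannon entropy of the arms' scales.

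## 1 Introduction

We study the stochastic *multi-armed bandit* problem with *heavy-tailed* rewards. Each arm $i\in[K]$ has a reward distribution $\nu_i$ with mean $\mu_i$. In round $t\in[T]$ the agent pulls an arm $I_t$ and observes a sample from $\nu_{I_t}$. With $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, the *expected regret* is

$$R_T=\mathbb E\left[\sum_{t=1}^T\Delta_{I_t}\right].\tag{1}$$

In the model of Bubeck et al. (2013), the agent knows $\epsilon\in(0,1]$ and $u<\infty$ such that

$$\mathbb E_{\nu_i}[|X|^{1+\epsilon}]\le u\qquad\forall i\in[K].\tag{2}$$

Genalti et al. (2023) proved that the known-parameter rates are out of reach when $\epsilon$ or $u$ is unknown. They then recovered these rates under the *truncated non-positivity* assumption of Huang et al. (2022). Their main theorem states that `AdaR-UCB`, which uses neither parameter, satisfies

$$R_T\le\sum_{i:\Delta_i>0}\left(216\left(\frac{36u}{\Delta_i}\right)^{1/\epsilon}\log T+10\Delta_i\right).\tag{3}$$

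The resulting worst-case bound has order $(uT)^{\frac1{1+\epsilon}}(K\log T)^{\frac\epsilon{1+\epsilon}}$. The later version (Genalti et al., 2024) has an additional term $\Delta_i\log T/\mathbb P_{\nu_i}(X\neq0)$ for each arm.

Under the same kind of assumption, Huang et al. (2022) attain the minimax rate with an algorithm that has no gap-dependent guarantee, and Chen et al. (2025) obtain both types of guarantee up to logarithmic factors. Genalti and Metelli (2026) give the slower rates that are possible with no assumption. The strongest successor of (3) that we know is due to Do and Nguyen (2026). They charge each arm for its own moment, under "visibility" conditions on the optimal arm. Their raw-moment condition contains truncated non-positivity, while their central-moment condition is incomparable with it.

All these gap-dependent bounds multiply the cost of every suboptimal arm by at least $\log T$. When the tails are known, this factor can be reduced: see Audibert and Bubeck (2009) and Lattimore (2015, 2016) for light tails, and Wei and Srivastava (2020) for heavy tails. We therefore ask:

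> *At a given horizon, and for given gaps and tails, how much must each arm cost an agent that knows none of the moments?*

Call $h_i$ the *hardness* of arm $i$, that is, the number of samples that resolves its gap with constant probability. Under (2), $\Delta_ih_i$ is at most of order $(u/\Delta_i)^{1/\epsilon}$. Let $n_i$ count the arms with about the same gap and hardness as arm $i$. We introduce `Ranked Robust UCB` and show that its regret is at most of order

$$\sum_{i:\Delta_i>0}\Delta_ih_i\log\left(e+\frac{T}{n_ih_i}\right)+\max_{i:\Delta_i>0}\Delta_ih_i\,\log T.\tag{4}$$

We also show that both terms are necessary. The first is necessary even for an agent that knows the gap and moment bounds up to a permutation of the arms. The second is necessary for any agent that has small regret against constant arms.

## 2 Setting

The agent knows the number of arms $K\ge2$ and the horizon $T\ge2$. Rewards are independent and integrable. We write $p=1+\epsilon$, $q=(1+\epsilon)/\epsilon\ge2$ and $\|X\|_p=\mathbb E[|X|^p]^{1/p}$. The letter $C$ denotes a universal constant and $c_\epsilon$ a positive constant depending only on $\epsilon$. Both may change from line to line.

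**Assumption 1** (Truncated Non-Positivity)**.** *The reward $X$ of some optimal arm satisfies*

$$\mathbb E[X\mathbb 1_{\{|X|>M\}}]\le0\qquad\forall M\ge0.\tag{5}$$

Taking $M=0$ gives $\mu^*\le0$, and so $\Delta_i\le|\mu_i|$ for every arm.

**Definition 1** (Peers)**.** *Let $g=(g_i)$ and $h=(h_i)$ be positive numbers indexed by a set of arms. Two arms are peers if they have the same $\lceil\log_2g_i\rceil$ and the same $\lceil\log_2h_i\rceil$. A class of peers is called a cell. With $n_i$ the size of the cell of arm $i$, define*

$$\Phi_T(g,h)=\sum_i g_ih_i\log\left(e+\frac T{n_ih_i}\right).\tag{6}$$

Optimality at a fixed horizon is measured on the following classes.

**Definition 2** (Profile)**.** *A profile consists of $\epsilon\in(0,1]$, gaps $d_2,\dots,d_K\ge0$ and scales $\sigma_2,\dots,\sigma_K>0$. An instance belongs to $\mathcal C(d,\sigma)$ if its arms can be relabeled so that:*

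- *arm 1 is optimal, satisfies* (5) *and has $\|X\|_p\le\sigma_{\max}$;*
- *each arm $i\ge2$ has $\Delta_i\ge d_i$ and $\|X\|_p\le\sigma_i$.*

*For $x>0$ put $g_i(x)=\max\{d_i,x\}$ and $h_i(x)=\max\{1,(\sigma_i/g_i(x))^q\}$. For $\lambda\ge0$ define*

$$\Psi_T(\lambda)=\inf_{x>0}\left\{Tx+\Phi_T\big(g(x),h(x)\big)+\lambda\max_i g_i(x)h_i(x)\right\}.\tag{7}$$

Here $x$ is the level below which gaps are not worth resolving. The choice $d_i=0$, $\sigma_i=u^{1/p}$ gives all instances that satisfy (2) and Assumption 1.

## 3 Lower Bounds on the Regret at a Finite Horizon

Our first bound applies to every algorithm, including one tuned to the profile.

**Theorem 1** (Lower Bound on Regret, Known Profile)**.** *Suppose that $d_{\max}\le\epsilon\,\sigma_{\min}/160$. Every algorithm satisfies*

$$\sup_{\mathcal C(d,\sigma)}R_T\ge c_\epsilon\min\{T\sigma_{\min},\,\Psi_T(0)\}.\tag{8}$$

With a common scale $\sigma$, the regret never exceeds $T\sigma$, so the first term of the minimum only removes a trivial regime.

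The proof (Appendix A.2) builds one symmetric optimal distribution that can imitate suboptimal arms of many different hardnesses. The probabilities of these imitations add up. The agent must therefore divide its probability of error among the cells, which is why the cell sizes appear in (6).

Summing errors over scales goes back to Farrell (1964). The averaging over sub-instances in our proof follows the gap-entropy lower bound of Chen et al. (2017) for best-arm identification. The change of measure by conditioning is the one used by Do and Nguyen (2026).

The second bound concerns algorithms that also do well on easy instances.

**Theorem 2** (Lower Bound on Regret, Unknown Profile)**.** *Let $T\ge256$. Suppose that an algorithm satisfies*

$$R_T\le T^{1/4}\max_i\Delta_i\tag{9}$$

*whenever one arm has finite support and is symmetric about $0$, and all other arms are negative constants. Then, for every profile with $d_{\max}\le\epsilon\,\sigma_{\min}/160$,*

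$$\sup_{\mathcal C(d,\sigma)}R_T\ge c_\epsilon\min\{T\sigma_{\min},\,\Psi_T(\log T)\}.\tag{10}$$

Condition (9) is mild. On these instances, a bound of the form (3) in which each arm is charged for its own moment has order $\sum_i\Delta_i\log T$. It implies (9) once $T^{1/4}$ exceeds a constant multiple of $K\log T$.

## 4 A Fully Adaptive Approach with Shared Confidence

### 4.1 A Fully Adaptive Algorithm: `Ranked Robust UCB`

Algorithm 1 is optimistic and plays in *stages*. A stage of *level* $k$ pulls one arm for $L+3$ blocks of $b=2^k$ rounds, where $L$ is a confidence parameter. The arm's new index is computed from these rewards alone, as follows.

The first block is a pilot sample $X'_1,\dots,X'_b$. Let $z$ be its mean, let $S=(\sum_j(X'_j-z)^2)^{1/2}$, and set the threshold $M=|z|+S$. Let $Z$ be the larger of the means of the second and third blocks. Write $X_1,\dots,X_{bL}$ for the remaining rewards and $[y]_M$ for the projection of $y$ on $[-M,M]$. The index is $B=\max\{U,Z\}$, where

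$$U=\frac1{bL}\sum_{j=1}^{bL}\psi(X_j)+\frac{4M}b,\qquad\psi(y)=[y]_M+\frac{([y]_M-z)^2}{4M}.\tag{11}$$

If $M=0$, we set $\psi\equiv0$.

Let $\kappa=\lceil\log_2T\rceil$. A level $k\ge0$ is a *checkpoint* if $k=0$ or $\kappa-k\in\{1,2,4,\dots\}$. A stage has *rank* $r$ if its arm is the $r$-th arm to start that level.

---

**Algorithm 1:** `Ranked Robust UCB`

Initialize $B_i\leftarrow+\infty$, $\ell_i\leftarrow0$, $F_i\leftarrow0$ for all arms, and $r_k\leftarrow0$ for all levels.

Repeat, stopping as soon as $T$ pulls have been made:

1. Select $i\in\arg\max_jB_j$, breaking ties by label. Set $k\leftarrow\ell_i$ and $r_k\leftarrow r_k+1$.
2. If $r_k=1$ and $k$ is a checkpoint, set $F_i\leftarrow\max\{F_i,\,2(\kappa-k)\}$.
3. Set $L\leftarrow\max\{2,\ F_i,\ 2(\kappa-k-\lfloor\log_2r_k\rfloor)\}$.
4. Pull arm $i$ for $(L+3)2^k$ rounds and replace $B_i$ by the resulting index.
5. Set $\ell_i\leftarrow k+1$.

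---

Our main result is the following.

**Theorem 3** (Upper Bound on Regret for `Ranked Robust UCB`)**.** *Let $\mathcal O$ be a nonempty set of optimal arms that satisfy* (5)*, and let $\mathcal S=[K]\setminus\mathcal O$. For each $i\in\mathcal S$, take any $\epsilon_i\in(0,1]$ for which $s_i=\|X-\mu_i\|_{1+\epsilon_i}$ is finite under $\nu_i$, and put $q_i=(1+\epsilon_i)/\epsilon_i$. Take any $x\ge0$ such that $g_i=\max\{\Delta_i,x\}>0$ for all $i\in\mathcal S$, and put*

$$h_i=\max\left\{1,\ \left(\frac{256\,s_i}{g_i}\right)^{q_i},\ \frac{256\,|\mu_i|}{g_i}\right\}.$$

*Then*

$$R_T\le C\left(Tx+\Phi_T(g,h)+\max_{i\in\mathcal S}g_ih_i\,\log T\right).\tag{12}$$

Suppose that the optimal arm is unique or, more generally, that every optimal arm satisfies (5). Then $x=0$ is allowed and (12) is (4). Bounding each logarithm by $C\log T$ and writing $v_i=\mathbb E_{\nu_i}[|X-\mu_i|^{1+\epsilon}]$ gives

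$$R_T\le C\sum_{i:\Delta_i>0}\left(\left(\frac{256\,v_i}{\Delta_i}\right)^{1/\epsilon}+|\mu_i|\right)\log T.\tag{13}$$

Under (2) we have $v_i\le4u$ and $|\mu_i|\le(u/\Delta_i)^{1/\epsilon}$. So (13) recovers (3) with larger numerical constants.

Theorem 3 improves on (3) in two ways.

- **The logarithm is shared.** Take $K-1$ identical suboptimal arms with gap $\Delta$ and hardness $h=T/(K\log T)$. A bound that charges $\Delta h\log T$ to each arm has the trivial order $T\Delta$. Bound (12) has order $T\Delta\,(\log\log T/\log T+1/K)$.
- **The moments are central.** An arm with unit variance and mean $-m$, for large $m$, costs order $(m^2/\Delta)\log T$ in (3). It costs order $(1/\Delta+m)\log T$ in (13). The term $|\mu_i|$ plays the role of the range term of Audibert et al. (2009).

On the classes of Section 3, the bound takes the following form.

**Theorem 4** (Upper Bound on Regret for Every Profile)**.** *For every profile, `Ranked Robust UCB` satisfies*

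$$\sup_{\mathcal C(d,\sigma)}R_T\le C\cdot512^{1/\epsilon}\,\Psi_T(\log T).\tag{14}$$

*It also satisfies* (9) *whenever $T^{1/4}\ge CK\log T$.*

Consider all profiles with $d_{\max}\le\epsilon\sigma_{\min}/160$ and $\Psi_T(\log T)\le T\sigma_{\min}$. By Theorem 2, for $T\ge256$ no algorithm satisfying (9) improves on (14) for any one of them by more than a factor depending on $\epsilon$. When $\Psi_T(\log T)$ and $\Psi_T(0)$ have the same order, Theorem 1 gives this conclusion for all algorithms.

Setting $d=0$ gives an instance-independent result. Let $V=\sum_{i\ge2}\sigma_i^q$, and let $\pi_k$ be the fraction of $V$ carried by the arms with $\lceil\log_2\sigma_i^q\rceil=k$. Define

$$\mathrm{Ent}=\sum_k\pi_k\log\frac1{\pi_k},\qquad\Gamma(\lambda)=V(1+\mathrm{Ent})+\lambda\,\sigma_{\max}^q.$$

**Theorem 5** (Instance-Independent Bounds on Regret)**.** *For $T\ge K$, `Ranked Robust UCB` satisfies*

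$$\sup_{\mathcal C(0,\sigma)}R_T\le C\,T^{1/p}\,\Gamma(\log T)^{1/q}.\tag{15}$$

*Conversely, if $\Gamma(\lambda)\le T\sigma_{\min}^q$, then $\sup_{\mathcal C(0,\sigma)}R_T\ge c_\epsilon T^{1/p}\Gamma(\lambda)^{1/q}$. This holds with $\lambda=0$ for every algorithm, and with $\lambda=\log T$ under the hypotheses of Theorem 2.*

For a common moment bound, $\Gamma(\log T)=u^{1/\epsilon}(K-1+\log T)$, whereas the bound of Genalti et al. (2023) corresponds to $u^{1/\epsilon}K\log T$.

For unequal scales the entropy is unbounded. Take $K=2^m$, with $2^k$ arms having $\sigma_i^q=2^{-k}$ for each $0\le k<m$. Then $\mathrm{Ent}=\log\log_2K$. So no algorithm attains the natural rate $T^{1/p}(\sum_i\sigma_i^q)^{1/q}$ on these classes with a constant independent of $K$.

### 4.2 Concentration Inequalities for the Index

The analysis uses three properties of the index. Only the first needs truncated non-positivity.

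**Theorem 6** (Concentration Inequalities for the Index)**.** *Let the rewards be i.i.d. copies of $X$, with mean $\mu$, and let $b,L\ge1$ be integers. Put $s=\|X-\mu\|_p$.*

*(i) If $X$ satisfies* (5)*, then $\mathbb P(U<\mu)\le e^{-L}$.*

*(ii) $\mathbb E[(B-\mu)_+]\le24\,s\,b^{-1/q}+4|\mu|/b$.*

*(iii) If $Z_l$ denotes the statistic $Z$ for block length $2^l$, then $\mathbb E[\sup_{l\ge k}(\mu-Z_l)_+]\le32\,s\,2^{-k/q}$.*

Computing the threshold on an independent sample is an idea of Genalti et al. (2023). Centering at a pilot estimate appears in Do and Nguyen (2026). The statistic $Z$ is needed because we let optimism fail with non-negligible probability, and (iii) limits the size of such a failure.

### 4.3 Computing the Confidence Level

As in Lattimore (2015, 2016), the confidence of one arm depends on how much the other arms have been played. A stage of level $k$ and rank $r$ may fail with probability about $r2^k/T$. If $r\ge2$, the cost of this failure can be charged to the $r-1$ arms that reached the level earlier.

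An arm of rank one has no predecessor to charge, and we assume no moment bound on the optimal arm. The checkpoints handle this case. The first arm to reach a checkpoint keeps its confidence from then on. If that arm is in $\mathcal O$, it stays protected. If it is not, its exploration pays for the rank-one failures up to the next checkpoint. The retained confidences form a geometric series with sum $O(\log T)$, which gives the last term of (12).

## 5 Conclusions

We determined the finite-time cost of each arm in heavy-tailed bandits with unknown moments and a truncated non-positive optimal arm. The confidence that an arm needs is set by the number of its peers, and a full $\log T$ is paid once.

Some questions remain. Our algorithm uses the horizon, whereas the index of `AdaR-UCB` does not. Our upper and lower bounds differ by a factor that grows as $\epsilon\to0$, and the lower bounds concern raw moments only. If an arm that violates (5) ties with the optimal arm, Theorem 3 applies only with $x>0$. Finally, we have not treated the visibility classes of Do and Nguyen (2026).

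## A Proofs of Theoretical Results

### A.1 Properties of $\Phi_T$

Let $f(y)=y\log(e+T/y)$, with $f(0)=0$. This function is increasing and concave, hence subadditive. For $\beta\ge1$ and $j\ge0$,

$$f(\beta y)\le\beta f(y),\qquad f(2^{-j}y)\le(1+j)2^{-j}f(y).\tag{16}$$

Let $\bar g_c$ and $\bar h_c$ be the values of $g_i$ and $h_i$ in a cell $c$, rounded up to powers of two, and let $n_c$ be the size of the cell. Then

$$\Phi_T(g,h)\le\sum_c\bar g_cf(n_c\bar h_c)\le4\,\Phi_T(g,h).\tag{17}$$

**Lemma 7** (Stability)**.** *Let $\beta\ge1$. If $h_i'\le\beta h_i$ and $(g_i')^2h_i'\le\beta g_i^2h_i$ for all $i$, then $\Phi_T(g',h')\le C\beta\,\Phi_T(g,h)$ and $g_i'h_i'\le\beta g_ih_i$ for all $i$.*

*Proof.* The second claim follows by multiplying the two hypotheses. For the first, let $\beta'\in[8\beta,16\beta)$ be a power of two. The rounded values satisfy the hypotheses with $\beta'$ in place of $\beta$.

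Fix a cell of $(g,h)$ with parameters $\bar g,\bar h,n$. Its arms fall into cells of $(g',h')$ with $\bar h'=2^{-j}\beta'\bar h$ for some $j\ge0$, and with $\bar g'$ a power of two at most $2^{j/2}\bar g$. By subadditivity and (16), their contribution to the sum in (17) for $(g',h')$ is at most

$$\sum_{j\ge0}2\cdot2^{j/2}\bar g\,f(2^{-j}\beta'n\bar h)\le C\beta\,\bar gf(n\bar h).$$

Summing over the cells of $(g,h)$ proves the claim. □

### A.2 Proof of Theorem 1

We compose the algorithm with a uniformly random permutation of the arms. This does not increase its worst-case regret on $\mathcal C=\mathcal C(d,\sigma)$. Afterwards, the expected number of pulls of an arm depends only on its law and on the multiset of all the laws.

Let $R>0$ be any upper bound on the regret over $\mathcal C$. Put $a=20/\epsilon$ and $x=10^5R/T$. If $x>\sigma_{\min}/(8a)$, then $R\ge c_\epsilon T\sigma_{\min}$ and we are done. Otherwise $g_i(x)\le\sigma_{\min}/(8a)$ for all $i$.

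Round $g_i(x)$ up to a power of two $\bar g_i$, and let $G=\max_i\bar g_i\le\sigma_{\min}/(4a)$. Let $m_i$ be the largest power of two not exceeding $(\sigma_i/(a\bar g_i))^q$. Then $m_i\ge16$ and $h_i(x)\le2(2a)^qm_i$. By Lemma 7, it suffices to prove that $\Phi_T(\bar g,m)\le72R$.

Below, $c=(g,m)$ denotes a cell of the lists $(\bar g_i),(m_i)$. It has size $n_c$ and weight $W_c=n_cgm$.

**The distributions.** For each gap value $g$, define a law $Q_g$ as follows. For each cell $(g,m)$, it puts mass $1/m$ on each of the two points $g-G\pm2gm$. The remaining mass, which is at least $3/4$, is on $g-G$.

This law is symmetric about $g-G\le0$, so it satisfies (5). Indeed, the lower point of each symmetric pair is non-positive and is at least as large in absolute value as the upper point, and the two points have a non-positive sum.

For $c=(g,m)$, let $E_c=[g-G-2gm,\ g-G+2gm)$ and $P_c=Q_g(\cdot\mid E_c)$. The removed mass $\rho_c$ is at most $3/m$, so $1-\rho_c\ge\max\{13/16,\,e^{-4/m}\}$. The mean of $P_c$ is $g-G-2g/(1-\rho_c)\le-G-g$.

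Over powers of two $m'\le m$ we have $\sum(m')^\epsilon\le2m^\epsilon/\epsilon$. Hence, under $P_c$ and for each arm $i$ of the cell,

$$\|X\|_p\le G+2g\left(\frac{5m^\epsilon}\epsilon\right)^{1/p}\le G+\frac{10}\epsilon\,gm^{1/q}\le\sigma_i.$$

The same computation gives $\|X\|_p\le\sigma_{\max}$ under $Q_g$.

**Base instances.** For a set $J$ of cells, the instance $\nu_J$ contains:

- a reference arm $\delta_{-G}$;
- $n_c-1$ arms with law $P_c$, for each cell $c$;
- one more arm for each cell $c$, which has law $P_c$ if $c\in J$ and is a filler $\delta_{-2G}$ otherwise.

The reference arm is optimal, and $\nu_J\in\mathcal C$.

**Alternative instances.** Fix $J$ and a gap $g$ such that some cell with gap $g$ is outside $J$. Fix one filler of $\nu_J$, and let $N$ be the number of pulls of the arm in that position.

First replace this filler by $Q_g$, and write $\mathbb Q$ for the law of the interaction. The new arm is optimal, and all other gaps are at least $g$. The instance is in $\mathcal C$, because the reference arm now has gap $g$ and can take the vacant place in a cell with gap $g$. Therefore

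$$\mathbb Q(N\le T/2)\le\frac{2R}{Tg}\le2\cdot10^{-5}.$$

Next, for a cell $c=(g,m)\notin J$, replace the same filler by $P_c$, and write $\mathbb P_c$ for the law of the interaction. This instance is a relabeling of $\nu_{J\cup\{c\}}$. Let $t=t_c(J\cup\{c\})$ be the expected number of pulls of an arm with law $P_c$ in it. For every event $A$ of the interaction,

$$\mathbb Q\big(A\cap\{\text{all rewards of this arm lie in }E_c\}\big)=\mathbb E_{\mathbb P_c}\big[\mathbb 1_A(1-\rho_c)^N\big].\tag{18}$$

Let $A_c$ be the event that $N\le T/2$, that all rewards of this arm lie in $E_c$, and that at least one equals the left endpoint of $E_c$. For fixed $g$ these events are disjoint, since on $A_c$ the largest observed distance from $g-G$ is $2gm$. Under $\mathbb P_c$ we have four bounds:

- $\mathbb P_c(N>T/2)\le2R/(Tg)\le2\cdot10^{-5}$, by the regret bound.
- $\mathbb P_c(N>4t)\le1/4$, by Markov's inequality.
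- $\mathbb P_c(N<2m,\ N\le T/2)\le e^8\,\mathbb Q(N\le T/2)\le0.06$, by (18).
- The first $2m$ samples of the arm miss the left endpoint with probability at most $e^{-2}$.

These four probabilities sum to less than $1/2$, so $\mathbb P_c(A_c\cap\{N\le4t\})\ge1/2$. By (18), $\mathbb Q(A_c)\ge\frac12e^{-16t/m}$. Disjointness now gives

$$\sum_{c=(g,m)\notin J}\exp\left(-\frac{16\,t_c(J\cup\{c\})}m\right)\le\frac{4R}{Tg}.$$

Here $g$ is fixed. The inequality also holds when the sum is empty.

**Averaging.** Let $J$ be a uniformly random set of cells, and put $L_c=16\,\mathbb E[t_c(J\cup\{c\})]/m$. The event $\{c\in J\}$ has probability $1/2$ and is independent of $J\cup\{c\}$. Applying Jensen's inequality to the last display, and averaging the regret of $\nu_J$, gives respectively

$$\sum_{c\text{ with gap }g}e^{-L_c}\le\frac{8R}{Tg},\qquad\sum_cW_cL_c\le32R.\tag{19}$$

The gap values are distinct powers of two and are at least $x$. So $\sum_ce^{-L_c}\le16\cdot10^{-5}$, and in particular $L_c\ge1$. The first inequality in (19) also gives $T/(n_cm)=Tg/W_c\le8Re^{L_c}/W_c$. Hence

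$$\log\left(e+\frac T{n_cm}\right)\le2L_c+\log\left(1+\frac{8Re^{-L_c}}{W_c}\right)\le2L_c+\frac{8Re^{-L_c}}{W_c}.$$

Multiplying by $W_c$ and summing yields $\Phi_T(\bar g,m)\le64R+8R$. □

### A.3 Proof of Theorem 2

The random permutation preserves (9), so we keep the notation and the reduction of Appendix A.2. It remains to show that $gm\log T\le64R$ for every cell $(g,m)$.

By (19), $gm\le32R$. Since $g\ge x$, this gives $m\le T/2$. For an arm $i$ of the cell,

$$\frac Gg\le\frac{\sigma_i}{4ag}\le\frac{(2m)^{1/q}}4\le\frac{\sqrt T}4.$$

Let $Q$ put mass $1/m$ on each of $\pm2gm$ and the rest on $0$, and let $P=Q(\cdot\mid X\le0)$. Consider two instances with one arm $\delta_{-g}$, $K-2$ arms $\delta_{-2G}$, and a last arm with law $P$ or $Q$. Write $\mathbb P$ and $\mathbb Q$ for the laws of the interaction, and $N$ for the number of pulls of the last arm.

The instance with $P$ is in $\mathcal C$, and its last arm has gap at least $g$. Thus $\mathbb P(N\le2R/g)\ge1/2$. Also $2R/g\le T/2$.

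In the instance with $Q$, all suboptimal gaps lie in $[g,2G]$. So (9) gives $\mathbb Q(N\le T/2)\le4GT^{1/4}/(gT)\le T^{-1/4}$.

The change of measure (18) now yields

$$T^{-1/4}\ge\frac12\exp\left(-\frac{8R}{gm}\right).$$

For $T\ge256$ this implies $8R/(gm)\ge\frac18\log T$. □

### A.4 Proof of Theorem 6

**Part (i).** Condition on the pilot sample. If $M=0$, then $U=0\ge\mu$. If $M>0$, the identity

$$y-[y]_M=\int_M^\infty y\,\mathbb 1_{\{|y|>m\}}\frac M{m^2}\,dm,$$

together with (5) and Fubini's theorem, gives $\mathbb E[[X]_M]\ge\mu$.

Let $\tau=(z-[X]_M)/(4M)$. Since $|z|\le M$, we have $|\tau|\le1/2$. We use the inequality $e^{\tau-\tau^2}\le1+\tau$, valid for $\tau\ge-1/2$ (Cesa-Bianchi et al., 2007). It gives

$$\mathbb E\exp\left(\frac{z-\psi(X)}{4M}\right)\le1+\frac{z-\mu}{4M}\le\exp\left(\frac{z-\mu}{4M}\right).$$

Thus $\mathbb E\exp((\mu-\psi(X))/(4M))\le1$. The event $U<\mu$ is the event $\sum_{j\le bL}(\mu-\psi(X_j))>4ML$. By Markov's inequality, its probability is at most $e^{-L}$.

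**Part (ii).** Put $\gamma=sb^{-1/q}$, and let $\xi_1,\dots,\xi_n$ be i.i.d. copies of $\xi=X-\mu$. Symmetrization, the comparison of the $\ell_2$ and $\ell_p$ norms, and Jensen's inequality give

$$\mathbb E\Big(\sum_j\xi_j\Big)_+=\frac12\,\mathbb E\Big|\sum_j\xi_j\Big|\le\mathbb E\Big(\sum_j\xi_j^2\Big)^{1/2}\le s\,n^{1/p}.\tag{20}$$

Consequently $\mathbb E(Z-\mu)_+\le2\gamma$, $\mathbb E|z-\mu|\le2\gamma$ and $\mathbb ES\le b\gamma$. So $\mathbb E[4M/b]\le4|\mu|/b+12\gamma$.

Let $\varphi(y)=(y-z)^2/\max\{S,|y-z|\}$, with the convention $0/0=0$. We claim that $\psi(y)\le y+\frac32\varphi(y)$. This is immediate if $M=0$. If $M>0$, then $|[y]_M-z|\le\min\{|y-z|,2M\}$, so the quadratic term of $\psi$ is at most $\varphi(y)/2$. Moreover, $[y]_M>y$ only if $y<-M$. In that case $z-y>S$, and $[y]_M-y\le z-y=\varphi(y)$. This proves the claim.

Add one independent sample $X$ to the pilot, and let $z_+$ and $S_+$ be the statistics of the enlarged sample. Then

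$$S_+^2=S^2+\frac b{b+1}(X-z)^2,\qquad X-z=\frac{b+1}b(X-z_+).$$

It follows that $\varphi(X)\le4\sqrt2\,(X-z_+)^2/S_+$. By exchangeability and (20),

$$\mathbb E\varphi(X)\le4\sqrt2\,\frac{\mathbb ES_+}{b+1}\le4\sqrt2\,\gamma.$$

Applying (20) also to the last $bL$ rewards, we obtain

$$\mathbb E(B-\mu)_+\le\mathbb E(U-\mu)_++\mathbb E(Z-\mu)_+\le(1+6\sqrt2+12+2)\gamma+\frac{4|\mu|}b.$$

The coefficient of $\gamma$ is less than $24$.

**Part (iii).** Put $b=2^k$ and $\gamma=sb^{-1/q}$. We may assume $s>0$. Fix $y\ge2\gamma$ and $n\ge b$. Truncation at $ny$ has bias

$$\big|\mathbb E[\xi\mathbb 1_{\{|\xi|\le ny\}}]\big|\le s^p(ny)^{-\epsilon}\le y(\gamma/y)^p\le y/2.$$

Let $\alpha=|\xi|/y$, and let $P_n$ be the probability that the mean of $n$ copies of $\xi$ is below $-y$. A union bound and Chebyshev's inequality give

$$P_n\le n\,\mathbb P(\alpha>n)+\frac4n\,\mathbb E[\alpha^2\mathbb 1_{\{\alpha\le n\}}]\le4\,\mathbb E\min\{n,\alpha^2/n\}.$$

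The sum of $\min\{n,\alpha^2/n\}$ over $n=b,2b,4b,\dots$ is at most $2\alpha^2/b$ if $\alpha\le b$, and at most $4\alpha$ otherwise. In both cases it is at most $4\alpha^pb^{-\epsilon}$. Hence $\sum_nP_n\le16(\gamma/y)^p\le16\gamma/y$.

Each $Z_l$ is the larger of two independent block means, so

$$\mathbb P\Big(\sup_{l\ge k}(\mu-Z_l)>y\Big)\le\sum_nP_n^2\le(16\gamma/y)^2.$$

Integrating this bound over $y\ge16\gamma$, and the bound $1$ over $y<16\gamma$, gives $32\gamma$. □

### A.5 Proof of Theorem 3

For each arm $i$ and level $k$, draw in advance an infinite i.i.d. sequence from $\nu_i$. Stage $(i,k)$ reads an initial segment of it. The statistic $Z_{i,k}$ is then defined whether or not the stage is played, and it does not depend on $L$. The index of a stage interrupted by the horizon is also defined. A stage of level $\kappa-1$ needs more than $T$ pulls, so only levels $k\le\kappa-1$ are ever started.

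An arm $i\in\mathcal S$ is *far* if $\Delta_i\ge x$, and *near* otherwise. Put $k_i=\lceil\log_2h_i\rceil$. For $k\ge k_i$, both $s_i2^{-k/q_i}$ and $|\mu_i|2^{-k}$ are at most $g_i/256$.

**Step 1: decomposition.** The *deficit* at the start of a stage is $(\mu^*-\max_jB_j)_+$. Let $D$ be the smaller of $\Delta_{\max}$ and the largest deficit during the run.

A stage of a far arm $i$ is *regular* if it is started and all earlier indices of arm $i$ are at least $\mu^*-\Delta_i/2$. If arm $i$ plays a stage that is not regular, then it was once selected with an index below $\mu^*-\Delta_i/2$. In that case $\Delta_i\le2D$. Therefore

$$R_T\le Tx+2T\,\mathbb ED+\mathbb E\sum_{\text{regular }(i,k)}\Delta_i(L+3)2^k.\tag{21}$$

Let $i$ be far and $k\ge k_i$, and condition on the history at the start of stage $(i,k)$. By Theorem 6(ii) and Markov's inequality, the new index is at least $\mu_i+\Delta_i/2$ with probability at most $56/256<1/4$. Hence

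$$\mathbb P\big((i,k)\text{ is regular}\big)\le4^{-(k-k_i)_+}.\tag{22}$$

**Step 2: regular stages.** In a stage of level $k$ and rank $r$,

$$L+3\le C\log\left(e+\frac T{r2^k}\right)+F_i.$$

We call the corresponding parts of the last sum in (21) the *rank cost* and the *checkpoint cost*.

Fix a cell $c$ with $\bar h_c=2^{k_c}$, and a level $k$. Let $N$ be the number of regular stages of level $k$ played by arms of $c$. Their ranks are distinct, and $\sum_{r\le N}\log(N/r)\le N$. So their rank cost is at most

$$C\bar g_c2^k\sum_{r=1}^N\log\left(e+\frac T{r2^k}\right)\le C\bar g_cf(2^kN).$$

By (22), $2^k\mathbb EN\le2^{-|k-k_c|}n_c\bar h_c$. We apply Jensen's inequality, sum over $k$ using (16), and sum over $c$ using (17). The expected rank cost is then at most $C\Phi_T(g,h)$.

Now fix a checkpoint $l$, and let $i$ be the first arm to start it. This checkpoint adds at most $2(\kappa-l)$ to $F_i$, and it matters only if stage $(i,l)$ is regular. Condition on the history at the start of that stage. The argument for (22) bounds the conditional expectation of $\sum_{k\ge l}2^k\mathbb 1\{(i,k)\text{ is regular}\}$ by $3\cdot2^{\max\{l,k_i\}}$. The checkpoint therefore contributes at most

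$$6(\kappa-l)\Delta_i2^l+12(\kappa-l)\max_jg_jh_j.$$

The first term is at most a constant times the rank cost of stage $(i,l)$, which has rank one. The numbers $\kappa-l$ sum to at most $3\kappa$ over all checkpoints. So the last term of (21) is at most $C\Phi_T(g,h)+C\max_jg_jh_j\log T$.

**Step 3: guard stages.** Let $k^\circ$ be the smallest checkpoint first started by an arm of $\mathcal O$, and let $o$ be that arm. Set $k^\circ=\infty$ if there is none. The *guard stage* of level $k$ is:

- the first stage of level $k$ played by an arm of $\mathcal O$, if $k\le k^\circ$;
- stage $(o,k)$, if $k>k^\circ$.

Whether a stage is a guard stage is determined by the history at its start. Guard stages occur in increasing order of level. The arm that played the latest one keeps its index until the next one, and before the first one the arms of $\mathcal O$ have infinite index. Say that a guard stage *fails* if it returns $U<\mu^*$. The deficit is then zero until a guard stage fails.

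For $j\in\mathcal S$ define

$$Y_{j,l}=\Delta_j+\sup_{k\ge l}(\mu_j-Z_{j,k})_+.$$

After stage $(j,l)$, every deficit is at most $Y_{j,l}$. By Theorem 6(iii),

$$\mathbb EY_{j,l}\le\Delta_j+32s_j2^{-l/q_j}.\tag{23}$$

The variable $Y_{j,l}$ depends only on sequences that are unread before stage $(j,l)$ starts.

Consider the first time at which some near arm $j$ starts level $k_j$, and put $Y^*=Y_{j,k_j}$. Put $Y^*=0$ if this never happens. By (23), $\mathbb EY^*\le2x$. Call a guard stage *active* if it starts before this time and before any guard stage has failed. If no active guard stage fails, then $D\le Y^*$.

If an active guard stage fails, then $D\le Y_{j,l}$ for every earlier stage $(j,l)$ with $j\in\mathcal S$. Define

$$\chi_{j,l}=\begin{cases}\mathbb 1\{(j,l)\text{ is regular}\}&\text{if }j\text{ is far},\\ \mathbb 1\{l<k_j\}&\text{if }j\text{ is near}.\end{cases}$$

Every stage $(j,l)$ with $j\in\mathcal S$ that precedes an active guard stage has $\chi_{j,l}=1$. For near arms this is the definition of active. For far arms it holds because all deficits so far are zero.

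**Step 4: the expected deficit.** Condition on the history at the start of an active guard stage, and on all the sequences of the arms in $\mathcal S$. This fixes every $Y_{j,l}$. By Theorem 6(i), the stage still fails with probability at most $e^{-L}$. Its contribution to $\mathbb ED$ is therefore at most the expectation of $e^{-L}$ times any of the available bounds on $D$. Let $k$ be its level and $r$ its rank. There are three cases.

*Case 1: $k^\circ=0$.* Every guard stage has $L\ge2\kappa$. Together they contribute at most $\kappa e^{-2\kappa}\Delta_{\max}\le\Delta_{\max}/T$.

*Case 2: $k^\circ>0$, $k\le k^\circ$ and $r\ge2$.* The $r-1$ earlier stages of level $k$ belong to arms of $\mathcal S$. Also $e^{-L}\le r2^{k-\kappa}\le2(r-1)2^{k-\kappa}$. Bounding $D$ by the average of their values $Y_{j,k}$ gives a contribution of at most

$$2\cdot2^{k-\kappa}\sum_{j\in\mathcal S}\chi_{j,k}Y_{j,k}.$$

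*Case 3: $k^\circ>0$, and either $k>k^\circ$ or $r=1$.* Here $k\ge1$, since $k=0$ and $r=1$ would give $k^\circ=0$. Let $l$ be the largest checkpoint strictly below $\min\{k,k^\circ\}$. The first arm $j$ to start level $l$ is in $\mathcal S$, and stage $(j,l)$ precedes the guard stage. The next checkpoint $l'$ satisfies $l'\ge\min\{k,k^\circ\}$ and $\kappa-l'\ge(\kappa-l)/2$. Thus

$$L\ge2\big(\kappa-\min\{k,k^\circ\}\big)\ge\kappa-l.$$

At most $\kappa-l$ guard stages have the same $l$. Since $ye^{-y}\le2\cdot2^{-y}$ for $y\ge0$, together they contribute at most $2\cdot2^{l-\kappa}\chi_{j,l}Y_{j,l}$.

We add the three cases. Using $T\le2^\kappa$ and the independence of $\chi_{j,l}$ and $Y_{j,l}$, we get

$$T\,\mathbb ED\le2Tx+\Delta_{\max}+4\sum_{j\in\mathcal S}\sum_{l\ge0}2^l\,\mathbb E[\chi_{j,l}]\,\mathbb E[Y_{j,l}].$$

By (22), $\mathbb E\chi_{j,l}\le4^{-(l-k_j)_+}$. By (23) and $q_j\ge2$, $\mathbb EY_{j,l}\le2g_j2^{(k_j-l)_+/2}$. The inner sum is therefore at most $Cg_jh_j$. Since $\Delta_{\max}\le\sum_jg_jh_j\le\Phi_T(g,h)$, we conclude that $T\,\mathbb ED\le2Tx+C\Phi_T(g,h)$. Together with (21) and Step 2, this proves (12). □

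### A.6 Proof of Theorem 4

Take an instance in $\mathcal C(d,\sigma)$ and $x>0$. Apply Theorem 3 with $\mathcal O=\{1\}$ and $\epsilon_i=\epsilon$, and write $g',h'$ for its lists. Since $s_i\le2\sigma_i$ and $|\mu_i|\le\sigma_i$,

$$g_i'\ge g_i(x),\qquad h_i'\le\max\{1,(512\sigma_i/g_i')^q\}.$$

Put $\hat h_i=\max\{1,(512\sigma_i/g_i(x))^q\}$, so that $h_i'\le\hat h_i$. We also have $(g_i')^2h_i'\le g_i(x)^2\hat h_i$. This is clear if $g_i'=g_i(x)$. Otherwise $g_i'=\Delta_i\le\sigma_i$, and it follows from $q\ge2$. Lemma 7 gives

$$R_T\le C\left(Tx+\Phi_T\big(g(x),\hat h\big)+\max_ig_i(x)\hat h_i\,\log T\right).\tag{24}$$

Since $\hat h_i\le512^qh_i(x)$ and $q=1+1/\epsilon$, a second use of Lemma 7 proves (14).

On the instances of condition (9), every suboptimal arm has $s_i=0$ and $|\mu_i|=\Delta_i$. Theorem 3 with $x=0$ then has $h_i=256$, and it gives $R_T\le CK\Delta_{\max}\log T$. □

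### A.7 Proof of Theorem 5

Let $H(y)=\sum_kf(y\pi_k)$. This function is increasing and satisfies $H(y)\ge y$. From the definition of $f$ and the bound $f(T)\le2T$,

$$y\,\mathrm{Ent}\le H(y)\le2T+y\,\mathrm{Ent}\qquad\text{for }y\le T.\tag{25}$$

If $\theta$ is a power of two, the cells of the lists $g_i=x$, $h_i=\theta\sigma_i^q$ are exactly the groups that define $\pi$. By (17), the value of $\Phi_T$ for these lists is within a universal factor of $xH(\theta V)$.

**Upper bound.** Choose the power of two $\theta$ with $T/2<\theta\,\Gamma(\log T)\le T$. Use (24) with $d=0$ and $x=512\,\theta^{-1/q}$, so that $\hat h_i=\max\{1,\theta\sigma_i^q\}$. Separating the arms with $\hat h_i=1$, and using (25) and $K\le T$, we get

$$\Phi_T\big(g(x),\hat h\big)\le Cx\big(f(K)+H(\theta V)\big)\le CTx.$$

Also $\max_i\hat h_i\log T\le T$. Hence $R_T\le CTx\le CT^{1/p}\Gamma(\log T)^{1/q}$.

**Lower bounds.** For $y>0$ put $\zeta=y(1+\mathrm{Ent})/(2T)$. If $y\le T$, then $H(y)/T\ge\zeta$. If $y>T$, then $H(y)/T$ is at least $y/T$ and at least $H(T)/T\ge(1+\mathrm{Ent})/2$, so it is at least $\sqrt\zeta$. In both cases $1+H(y)/T\ge\zeta^{1/q}$.

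Fix $x>0$, and let $\theta$ be the power of two in $(x^{-q}/2,\,x^{-q}]$. Since $\theta\sigma_i^q\le h_i(x)$, Lemma 7 gives

$$C\Big(Tx+\Phi_T\big(g(x),h(x)\big)\Big)\ge Tx\left(1+\frac{H(\theta V)}T\right)\ge\frac12\,T^{1/p}\big(V(1+\mathrm{Ent})\big)^{1/q}.$$

The inequality $1+y\ge y^{1/q}$ also gives

$$Tx+\lambda x\max_ih_i(x)\ge T^{1/p}(\lambda\sigma_{\max}^q)^{1/q}.$$

Adding these bounds and taking the infimum over $x$ shows that $\Psi_T(\lambda)\ge T^{1/p}\Gamma(\lambda)^{1/q}/C$. The hypothesis $\Gamma(\lambda)\le T\sigma_{\min}^q$ gives $T\sigma_{\min}\ge T^{1/p}\Gamma(\lambda)^{1/q}$. The two lower bounds now follow from Theorems 1 and 2. □
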